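# An Incremental Interactive Algorithm for LL(1) Grammar Inference in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that learns any *LL(1) grammar* from positive examples and membership queries. Parekh and Honavar showed that a regular grammar can be identified incrementally once the examples are *structurally complete*, that is, once they use every production. Their learner needs a bound on the number of states, needs the examples in order of length, and has only an exponential bound on its queries. Polynomial algorithms are known for deterministic regular grammars and, more generally, for simple deterministic grammars. Our algorithm covers all LL(1) grammars, including those with null productions, and needs no size bound, ordering or equivalence queries. It is randomized. Its running time is bounded by one polynomial in the total length of the examples, whatever the alphabet. With high probability, every conjecture made after the examples become structurally complete is the same LL(1) grammar, and this grammar generates exactly the target language. We also show that exponentially many queries are necessary if the target grammar is only required to be unambiguous, even when it is regular.

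## 1 Introduction

In interactive grammar inference a learner receives strings of an unknown language, asks a teacher whether other strings belong to it, and must produce a grammar for it. The setting arises when a parser can be run but not inspected and a test suite exercises each of its rules. Parekh and Honavar [15] gave an incremental solution for regular grammars. We extend their theorem, with a polynomial time bound, to the grammars of predictive parsers.

Section 1.1 fixes the terminology and section 1.2 states the result. Section 2 describes the learner for a sample given all at once, and section 3 makes it incremental. Section 4 discusses earlier work and open questions. The proofs are in the appendix.

### 1.1 LL(1) Grammars and Formal Series

The alphabet $\Sigma$ is ordered, $\sigma=|\Sigma|$, and $\lambda$ is the null string. Strings are ordered by length and then lexicographically. For a language $K$ we use the following notation.

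- $K_u=\{x: ux\in K\}$ is the *residual* of $K$ by $u$.
- $z(K)$ is the least string of $K$. Its length $\|K\|$ is the *norm* of $K$, and $\|\emptyset\|=\infty$.
- $\mathrm{First}(K)=\{a\in\Sigma:K_a\ne\emptyset\}$.
- $\mathrm{Cont}(K)=\bigcup_{x\in K}\mathrm{First}(K_x)$ is the set of letters that can continue a string of $K$.

Grammars have no useless symbols. A string of grammar symbols also denotes the language it generates, and is *nullable* if that language contains $\lambda$. The set $\mathrm{Follow}(A)$ consists of the letters that can immediately follow $A$ in a sentential form. A context-free grammar is *LL(1)* if any two distinct productions $A\to\alpha$ and $A\to\beta$ satisfy three conditions:

- $\mathrm{First}(\alpha)\cap\mathrm{First}(\beta)=\emptyset$;
- at most one of $\alpha,\beta$ is nullable;
- if $\beta$ is nullable, then $\mathrm{First}(\alpha)\cap\mathrm{Follow}(A)=\emptyset$.

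The regular grammar of a deterministic finite automaton is LL(1). So is every *simple deterministic* grammar, which has only productions $A\to a\alpha$, at most one for each pair $(A,a)$.

We identify a language with its characteristic series in the ring $\mathbb F_2\langle\langle\Sigma\rangle\rangle$. The coefficient of $x$ in $f$ is $f(x)$, and $(fg)(x)=\sum_{x=uv}f(u)g(v)$. This product agrees with concatenation when factorizations are unique. The ring has no zero divisors, and $f$ is invertible if $f(\lambda)=1$. We write $f^\circ=f-f(\lambda)$.

### 1.2 The Inference Problem

Let $G$ be an unknown LL(1) grammar with start symbol $S$ and language $L$. A finite set $S^+\subseteq L$ is *structurally complete* if each production of $G$ occurs in the derivation of some member of $S^+$. Its size is $m=\sum_{x\in S^+}(|x|+1)$. The learner sees only the strings and may ask membership queries "$y\in L$?". It takes $\Sigma$ to be the set of letters in the sample.

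**Theorem 1:** There is a randomized learner with the following properties, for every LL(1) grammar $G$ over any alphabet and every $0<\delta<1$.

1. Given a structurally complete $S^+$, it runs in time polynomial in $m$ and $\log(1/\delta)$. With probability at least $1-\delta$ it returns an LL(1) grammar $H_L$ that generates $L$ and depends only on $L$.
2. Given positive examples one at a time, in any order, it makes each conjecture in time polynomial in $\log(1/\delta)$ and the total size of the examples so far. With probability at least $1-\delta$, every conjecture made once these examples are structurally complete equals $H_L$.

The polynomials do not depend on $G$ or $\Sigma$. There is also a deterministic, error-free version that uses polynomial space and polynomially many queries of polynomial length, but exponential time.

## 2 Inference from a Structurally Complete Sample

The learner works in two phases. The first uses the sample and the teacher to find equations whose solution agrees with $L$ on all strings of length at most $\ell$. The second turns these equations into an LL(1) grammar without further queries. A value of $\ell$ polynomial in $m$ makes the result correct on strings of every length (Appendix A.3 and A.5). If $S^+=\{\lambda\}$, the learner simply returns $S\to\lambda$, so we exclude this case.

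### 2.1 The Space of Rules Specified by the Sample

Let $\Phi$ be the set of substrings of sample strings, including $\lambda$. Let $\Phi^k$ be the set of concatenations of $k$ members of $\Phi$. Put $L[p,s]=\{x:pxs\in L\}$.

A context $(p,s)$ does not isolate a nonterminal, because a string placed in it may run on into whatever follows that nonterminal. This unwanted part is a right factor of $L[p,s]$, however, and it cancels in a quotient. We therefore work with the following *atoms*:

- the letters of $\Sigma$;
- the series $(L_u)^\circ$ for $u\in\Phi^2$;
- the series $\big(L[p,s]\,L[q,s]^{-1}\big)^\circ$ for $p,q\in\Phi^4$ and $s\in\Phi$ with $qs\in L$.

Atoms with different parameters are kept distinct. There are polynomially many atoms, and the coefficient of $x$ in any one of them can be computed from $O(|x|^2+1)$ queries.

A *rule* for a non-letter atom $f$ over a set $\mathcal A$ of atoms is an equation
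$$f=\sum_{a\in\Sigma}c_a\,a+\sum_{g,h\in\mathcal A}c_{g,h}\,gh,\qquad c_a,c_{g,h}\in\mathbb F_2 .$$
Given a set $W$ of test strings, a rule *survives* if its two sides have the same coefficient on every string of $W$. The surviving rules for $f$ are the solutions of a linear system, so they can be represented by an affine basis.

### 2.2 Query-Aided Elimination of Rules

**Algorithm 1:**

1. Set $W=\emptyset$.
2. Let $\mathcal A$ contain all atoms. While some non-letter atom in $\mathcal A$ has no surviving rule over $\mathcal A$, delete it.
3. Select one surviving rule over $\mathcal A$ for each non-letter $f\in\mathcal A$. The selected rules have a unique solution $(\hat f)$ in series without constant term, where $\hat a=a$ for letters.
4. Look for a string $x$ with $|x|\le\ell$ on which $(\hat f)$ violates some surviving rule over $\mathcal A$. If there is one, add all substrings of $x$ to $W$ and go to step 2.
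5. Return the selected rules. They define $\hat L=L(\lambda)+\widehat{L^\circ}$.

The solution in step 3 is unique because a rule expresses each coefficient through coefficients of shorter strings. The search in step 4 is a polynomial identity test and does not involve the teacher. Appendix A.2 shows that $\hat L$ agrees with $L$ up to length $\ell$.

### 2.3 Recovery of an LL(1) Grammar

The second phase asks three kinds of question, all of which will be answered from $\hat L$.

- (Q1) Is $L_p$ empty, and if not, what is $z(L_p)$?
- (Q2) Is $L_p=L_q$?
- (Q3) What is the least string, if any, on which a grammar $H$ and $L$ disagree?

The learner must decide where each phrase ends. A phrase that could end may also be continued by certain letters, and there are $2^\sigma$ possible sets of such letters. The definitions below allow this set to be found by monotone refinement.

**Cuts.** A *cut* is a pair $\pi=(d,C)$, where $d\ge0$ is an integer and $C\subseteq\Sigma$. We write $(d,C)\succeq(d',C')$ if $d>d'$, or if $d=d'$ and $C\subseteq C'$. A string $x$ is *$\pi$-inner* for $K$ if

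- $d\le\|K_{x'}\|<\infty$ for every prefix $x'$ of $x$, and
- every proper prefix $x'$ with $\|K_{x'}\|=d$ is followed in $x$ by a letter of $C$.

Let $Y(K,\pi)$ be the set of $\pi$-inner strings $x$ with $\|K_x\|=d$.

**Admissible cuts.** A *node* is a non-null string $q$ with $L_q\neq\emptyset$. Let $q^-$ be $q$ without its last letter. For $d\le\|L_{q^-}\|$, write $z(L_{q^-})=us$ with $|s|=d$, and put $\mathrm{ret}(q,d)=q^-u$.

Given a finite set $T$ of strings, $\pi=(d,C)$ is *admissible at $q$* if the following hold.

- (A1) $d\le\min(\|L_q\|,\|L_{q^-}\|)$, and $s$ does not begin with a letter of $C$.
- (A2) $\|L_{qxb}\|\ge d$ for all $x\in T\cap Y(L_q,\pi)$ and $b\in C$.
- (A3) $L_{qxb}=L_{\mathrm{ret}(q,d)\,b}$ for all $x\in T\cap Y(L_q,\pi)$ and $b\notin C$.

The cut $(0,\Sigma)$ is always admissible. There is a greatest admissible cut $\pi_q=(d_q,C_q)$, computed as follows. For each $d$, start with $C=\emptyset$ and add letters that violate (A3) until none does. Since $Y(L_q,(d,C))$ grows with $C$, the result is contained in every admissible set for this $d$, and it is admissible if any set is. Take the largest $d$ that succeeds.

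Enlarging $T$ can only lower $\pi_q$. Put $Y_q=Y(L_q,\pi_q)$, and call $(C_q,\,T\cap Y_q)$ the *signature* of $q$. The *root* $\lambda$ is given the cut $\pi_\lambda=(0,\Sigma)$, so that $Y_\lambda=L$.

**Children.** Let $p$ be a node or the root. Its *spine* $y_p$ is the prefix of $z(L_p)$ of length $\|L_p\|-d_p$. Note that $y_p\in Y_p$. The *children* of $p$ are the nodes $pyb$ such that $y$ is a prefix of $y_p$, $b$ is a letter, and $yb$ is $\pi_p$-inner for $L_p$.

**Algorithm 2:** Start with $T=\emptyset$. Make all choices in the order of strings.

1. List the root. Examine the children of listed strings breadth first, and list a child if no listed node has its signature. For each examined child $q$, let $\bar q$ be the listed node with the same signature. The root is never used as $\bar q$.
2. If $T$ lacks a substring of the spine of a listed string, add all such substrings and go to step 1.
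3. If a child $q=pyb$ of a listed $p$ has $\pi_q\not\succeq\pi_p$, find $x\in T$ for which $\pi_p$ violates (A2) or (A3) at $q$. Add $ybx$ to $T$ and go to step 1.
4. Form the grammar $H$ with start symbol $[\lambda,\lambda,\emptyset]$ and productions
$$[p,y,D]\to b\,[\bar q,\lambda,\emptyset]\,[p,y',C_q],\qquad [p,y_p,D]\to\lambda .$$
Here $p$ is listed, $q=pyb$ is a child of $p$ with $b\notin D$, and $py'=\mathrm{ret}(q,d_q)$. Only reachable nonterminals are generated.
5. If $H$ generates $L$, return it. Otherwise add all substrings of the least disagreement to $T$ and go to step 1.

**Example**

Let $G$ be $S\to aSbS\mid\lambda$, for which $\{ab\}$ is structurally complete. One of the atoms is $L[aa,b]\,L[aab,b]^{-1}=Lb$. In Algorithm 2, step 2 first sets $T=\{\lambda,b\}$. The next round finds the following.

| Node $q$ | $\pi_q$ | $\mathrm{ret}(q,d_q)$ | $T\cap Y_q$ | $\bar q$ |
|---|---|---|---|---|
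| $a$ | $(0,\emptyset)$ | $\lambda$ | $\{b\}$ | $a$ |
| $aa$ | $(1,\emptyset)$ | $a$ | $\{b\}$ | $a$ |
| $ab$ | $(0,\emptyset)$ | $ab$ | $\{\lambda\}$ | $ab$ |

After erasing the nonterminals that generate only $\lambda$, the grammar $H$ reads $S\to aAS\mid\lambda$, $A\to aAA\mid b$. It generates $L$.

## 3 The Incremental Algorithm

On receiving its $t$-th example, the learner proceeds as follows.

1. Add the example to the stored sample and update $\Sigma$ and $m$.
2. Run the algorithm of section 2 with error probability $\delta/(t(t+1))$. Abandon the run if a step is undefined, or if it exceeds the time bound proved for structurally complete samples of size $m$.
3. Conjecture the resulting grammar. If the run was abandoned, conjecture a grammar for the sample itself.

A structurally complete sample stays so when examples are added. The output for such a sample depends only on $L$, so the conjectures stop changing without the learner having to detect completeness. If the teacher announces completeness, the learner can halt.

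## 4 Summary and Discussion

We have shown that structurally complete samples and membership queries suffice to identify LL(1) languages in polynomial time. The model goes back to Pao and Carr [14]. Parekh and Honavar [15] made it incremental by maintaining a version space of automata, and left useful query bounds open. Angluin's procedure ID [2] and its incremental form IID, due to Parekh, Nichitiu and Honavar [16], are polynomial for deterministic finite automata. IID already dispenses with the state bound and the ordering. The advance over these results is the class of targets. For deterministic finite automata, ID and IID remain much faster.

The closest earlier result known to us is that of Tajima, Tomita, Wakatsuki and Terada [20], who learn simple deterministic grammars in polynomial time from the same kind of information. It builds on work of Ishizaka [8] and of Tajima, Tomita and Wakatsuki [19], both of which use forms of equivalence query. From this line of work we take two ideas: naming candidate nonterminals by pieces of the sample, and comparing surviving hypotheses to obtain queries.

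Those methods rely on each nonterminal generating a prefix-free language. Optional and repeated constructs destroy this property, and an end marker does not restore it. Consider the following LL(1) grammar, a variant of an example of Rosenkrantz and Stearns [17]:
$$S\to E\#,\qquad E\to aEA\mid\lambda,\qquad A\to bD\mid c,\qquad D\to d\mid\lambda .$$
Suppose a simple deterministic grammar generated its language. After $a^k$, the leading nonterminal would have some norm $j\geq1$, bounded independently of $k$. For $k>j$, both $b^j$ and $c^j$ begin shortest completions, so both erase exactly that nonterminal. Yet $d$ can follow $a^kb^j$ and cannot follow $a^kc^j$. Theorem 1 therefore covers strictly more languages than [20], even when end markers are allowed.

Distributional learners, surveyed by Kanazawa [10], handle other large context-free classes from positive data and membership queries. Their guarantee is identification in the limit with polynomial update time. It does not promise success on every structurally complete sample.

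Several of our tools are borrowed. Languages as series over $\mathbb F_2$ were studied by Bakinova et al. [4]. The identity test of Lemma 4 follows Bogdanov and Wee [5] and Makarov [12]. The set $\mathrm{Cont}$ is the "followlast" set of Brüggemann-Klein and Wood [6]. Refining signatures by counterexamples is the method of Angluin's $L^*$ [3]. Appendix A.3 aligns two derivations along a shortest string, as Korenjak and Hopcroft [11] did for simple grammars, and counts levels of approximate equivalence in the spirit of Jančar [9]. Decidability of LL($k$) equivalence is due to [17]. The quotient atoms and the greatest admissible cuts are, to our knowledge, new. They are what avoids a search through subsets of the alphabet.

Our learner stores its examples, and its polynomial has high degree. We leave open whether it can be made deterministic in polynomial time, and whether it extends to longer lookahead over arbitrary alphabets. Appendix A.6 shows that it cannot extend to all unambiguous regular grammars.

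## A Appendix

### A.1 Structure and Size of the Target

Call a product $KM$ of non-empty languages *deterministic* if $\mathrm{Cont}(K)\cap\mathrm{First}(M)=\emptyset$. Its strings then factor uniquely. Induction on $u$ gives the following facts whenever $K_u\ne\emptyset$:

- $(KM)_u=K_uM$, and this product is deterministic;
- $(KM)_{ub}=M_b$ if $u\in K$ and $b\notin\mathrm{Cont}(K)$;
- $(KM)_{ub}=K_{ub}M$ if $u\notin K$ or $b\notin\mathrm{First}(M)$.

Consequently $\mathrm{Cont}(KM)$ equals $\mathrm{Cont}(K)\cup\mathrm{Cont}(M)$ if $\lambda\in M$, and equals $\mathrm{Cont}(M)$ otherwise.

For $\alpha=X_1\cdots X_r$, write $\alpha^{(i)}=X_{i+1}\cdots X_r$. The empty product is $\{\lambda\}$. Call $\alpha$ *valid* if each $X_i\,\alpha^{(i)}$ is deterministic. By the formula for $\mathrm{Cont}$, a concatenation $\alpha\beta$ of valid products is valid exactly when the product of $\alpha$ and $\beta$ is deterministic.

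Let $\alpha$ be valid, $v\neq\lambda$ and $\alpha_v\ne\emptyset$. There is a unique factorization $v=x_1\cdots x_{i-1}v'$ with $x_k\in X_k$, $v'\ne\lambda$ and $(X_i)_{v'}\ne\emptyset$. We say that $X_i$ *reads* the last letter of $v$. Then $\alpha_v=(X_i)_{v'}\,\alpha^{(i)}$.

An LL(1) grammar is unambiguous and has no left recursion. Its leftmost derivations are produced by a parser whose move depends only on the top stack symbol and the next letter [1]. We use two consequences.

- (P1) $\mathrm{Cont}(A)\cap\mathrm{Follow}(A)=\emptyset$. Otherwise, after some $x\in A$ and with the same next letter, the parser would both finish $A$ and continue inside it. Hence all substrings of sentential forms are valid.
- (P2) If $S\Rightarrow^*pA\alpha$ with $p\in\Sigma^*$, $u\ne\lambda$ and $A_u\ne\emptyset$, then $L_{pu}=A_u\alpha$. This holds because the moves up to the consumption of $pu$ depend only on $pu$.

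A *$\theta$-family* is a finite set of languages $X$, each containing a non-null string, with two properties. First, $\|X\|\le\theta$. Second, for each $a\in\mathrm{First}(X)$, the residual $X_a$ is a valid product of members and $\|X_a\|\le\theta$. A non-empty residual of a valid product of members is again such a product, and each letter raises the norm by at most $\theta$.

**Lemma 2:** Let $S^+$ be structurally complete. We may assume the following about $G$.

1. The productions of each nonterminal have one of the forms $A\to a$, $\;A\to BC$, $\;A\to B\mid C$, $\;A\to B\mid\lambda$.
2. Each nonterminal $A$ occurs in the derivation of a sample string and generates a non-null string $w_A\in\Phi$.
3. There are $n\le16m^3$ nonterminals, and they form a $\theta$-family for $\theta=16m^4$.

*Proof:* Erase the nonterminals that generate only $\lambda$. Introduce nonterminals for letters, for suffixes of right sides and for unions of alternatives. Identify $A$ with $B$ if $A\to B$ is its only production. These steps preserve the language, the LL(1) property and structural completeness. This gives (1).

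If $A$ is not nullable, let $w_A$ be its yield in a sample derivation. If $A$ is nullable, then $B\subseteq A$ in each applicable form. Since there is no left recursion, repeatedly passing to $B$ reaches a non-nullable nonterminal. This gives (2).

For (3), we count nonterminal nodes in the parse tree of a sample string $x$. A subtree with root $A$ and null yield has at most $2|\mathrm{First}(A)|-1$ such nodes. This follows by induction, since $\mathrm{First}(B)$ and $\mathrm{First}(C)$ are non-empty and disjoint in both binary forms when $A$ is nullable.

The nodes with non-null yield span at most $2|x|$ distinct intervals of $x$. Suppose a child and its parent span the same interval. Then the child's language is contained in the parent's. Moreover, the parent has strictly larger $\mathrm{First}$, or strictly larger $\mathrm{Cont}$, or is nullable while the child is not:

- $\mathrm{First}$ grows for $A\to B\mid C$, and for $A\to BC$ with $B$ erased;
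- $\mathrm{Cont}$ grows for $A\to BC$ with $C$ erased;
- nullability is gained for $A\to B\mid\lambda$.

So at most $2\sigma+2$ nodes share an interval, and each has at most one child with null yield. The tree therefore has at most $16\sigma^2(|x|+1)$ nonterminal nodes. Since $\sigma\le m$, we get $n\le16m^3$.

Finally, $A_a$ is the string $\gamma$ in the leftmost derivation $A\Rightarrow^*a\gamma$ that has just produced $a$. It is valid by (P1). As there is no left recursion, it has at most $n$ symbols, each of norm at most $m$. □

### A.2 Correctness of Rule Elimination

**Lemma 3:** There is a set $\mathcal C$ of atoms, containing the letters and $L^\circ$, in which each non-letter atom satisfies some rule over $\mathcal C$ exactly.

*Proof:* For a nonterminal $A$ and $v\in\Phi^2\Sigma$, put
$$J(A,v)=A_v\,(A_{w_A})^{-1}.$$
The inverse exists because $w_A\in A$. Note that $\Phi^2\Sigma$ contains all non-null strings of $\Phi^2$.

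We first show that $J(A,v)^\circ$ is an atom when $A_v\neq\emptyset$. Take $S\Rightarrow^*pA\alpha$ in the leftmost derivation of a sample string. Let $s$ be the shortest suffix of that string that lies in $\alpha$, and put $M=\{x:xs\in\alpha\}$. No proper suffix of $s$ lies in $\alpha$. Hence (P2) and unique factorization give
$$L[pv,s]=A_vM,\qquad L[pw_A,s]=A_{w_A}M .$$
Since $\lambda\in M$, the quotient of these two series is $J(A,v)$.

Let $\mathcal C$ consist of these atoms, the letters, and the atoms $(L_v)^\circ$ with $v\in\Phi\cup\Phi\Sigma$. Call a series $f$ *good* if $f^\circ$ is a sum of letters and of products of two members of $\mathcal C$. We use two observations.

- (G1) If each $f_c$, for $c\in\Sigma$, is a linear combination of $1$ and members of $\mathcal C$, then $f$ is good. Indeed $f^\circ=\sum_c c\,f_c$.
- (G2) If $f,g$ are good and $f^\circ,g^\circ\in\mathcal C$, then $fg$ is good. Indeed $(fg)^\circ=f^\circ g^\circ+f(\lambda)g^\circ+g(\lambda)f^\circ$.

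Let $u\in\Phi^2$ be non-null and put $f=J(A,u)$. Taking the residual of $fA_{w_A}=A_u$ by $c$ gives
$$f_c=J(A,uc)-f(\lambda)\,J(A,w_Ac).$$
So $f$ is good by (G1).

Now let $v\in\Phi^2\Sigma$ with $A_v\ne\emptyset$. We show that $J(A,v)$ is good, by induction on the least height of a parse tree from $A$ whose yield begins with $v$.

- If $A\to a$, then $v=a\in\Phi^2$, and this case is done.
- Suppose $B_v\ne\emptyset$, where $B$ is an alternative of $A$ or the first symbol in $A\to BC$. Then $A_v=B_v$ and $A_{w_B}=B_{w_B}$, or respectively $A_v=B_vC$ and $A_{w_B}=B_{w_B}C$. In both cases $J(A,v)=J(B,v)\,J(A,w_B)$.
- Otherwise $A\to BC$, and $A_v=C_{v'}$ for a non-null suffix $v'$ of $v$. Here $v'\in\Phi^2\Sigma$ and $A_{w_Bw_C}=C_{w_C}$. So $J(A,v)=J(C,v')\,J(A,w_Bw_C)$.

In the last two cases the first factor is good by induction and the second by the preceding paragraph, so (G2) applies.

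Finally, $L_u$ is good for $u\in\Phi$ by (G1). For $v\in\Phi\Sigma$, the series $L_v=J(S,v)L_{w_S}$ is either zero or good by (G2). □

**Lemma 4:** Let each of $f,g$ be either a polynomial of degree at most two in the solution of a system of rules, or the language of an unambiguous grammar with productions $A\to bBC$ and $A\to\lambda$. Let strings $p,q$ and a bound $k$ be given. The least string of length at most $k$ on which $f_p$ and $g_q$ differ, if there is one, can be found with error probability $\varepsilon$ in time polynomial in the input size, $k$ and $\log(1/\varepsilon)$. It can be found without error in polynomial space.

*Proof:* Take commuting variables $\xi_{i,a}$. For each length $j$, consider
$$\sum_{|x|=j}f(x)\,\xi_{1,x_1}\cdots\xi_{j,x_j}.$$
Distinct strings give distinct monomials. The polynomial can be evaluated over any extension field of $\mathbb F_2$ by dynamic programming over intervals of positions. Setting the variables of the first positions to $0$ or $1$ selects a residual.

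A non-zero polynomial of degree at most $k$ vanishes at a random point of a finite field $F$ with probability at most $k/|F|$ [18]. We can therefore test whether two residuals agree at a given length, using a field of size $O(k)$ and repetition. Find the first length at which they differ, and then fix the letters one at a time. For the error-free version, enumerate the strings and compute their coefficients. □

**Lemma 5:** Algorithm 1 halts after a number of rounds polynomial in $m$, and $\hat L$ agrees with $L$ on all strings of length at most $\ell$.

*Proof:* Suppose step 4 finds $x$, and the selected rules and the violated rule all still survive after the substrings of $x$ are added. By induction on length, $\hat f$ and $f$ then agree on these substrings for all $f\in\mathcal A$. So the atoms themselves violate that rule on $x$, a contradiction.

Thus some rule ceases to survive. Consider the vector space of formal linear combinations of atoms and ordered pairs of atoms whose value vanishes on $W$. Its dimension drops in each round, and this bounds the number of rounds. Step 4 is carried out by applying Lemma 4 to an affine basis of the surviving rules of each atom.

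The rules of Lemma 3 always survive, so $\mathcal C\subseteq\mathcal A$ throughout. At termination $(\hat f)$ satisfies these rules up to length $\ell$. Induction on length gives $\hat f(x)=f(x)$ for all $f\in\mathcal C$ and $|x|\le\ell$. □

### A.3 Length of a Shortest Distinguishing String

**Lemma 6:** There is an explicit polynomial $\omega(n,\sigma,\theta)$ with the following property. If two valid products $\alpha,\beta$ over a $\theta$-family with $n$ members are different languages, then they differ on a string of length at most $\min(\|\alpha\|,\|\beta\|)+\omega$.

*Proof:* We use the Malcev–Neumann theorem [13, 7]: over a field, the formal series with well-ordered support in a bi-ordered group form a division ring. Free groups are bi-orderable. Order the free group on $\Sigma$ first by exponent sum and then by any bi-order. Then $\Sigma^*$ is well ordered, so $\mathbb F_2\langle\langle\Sigma\rangle\rangle$ lies in a division ring $\mathbb D$.

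Let $\|f\|$ be the exponent sum of the least element in the support of $f\in\mathbb D$. This extends the norm. It satisfies $\|fg\|=\|f\|+\|g\|$ and $\|f+g\|\ge\min(\|f\|,\|g\|)$. Hence, for $\rho\ge1$,
$$U_\rho=\{f:\|f-1\|\ge\rho\}$$
is a normal subgroup of the multiplicative group of $\mathbb D$.

The *level* of a pair of valid products is $\|\alpha-\beta\|-\min(\|\alpha\|,\|\beta\|)$. For $\rho\ge1$, the level is at least $\rho$ exactly when $\alpha\beta^{-1}\in U_\rho$. In that case $\alpha$ and $\beta$ have the same shortest strings. Put $\kappa=\theta+1$. Two facts follow from the definition.

- (L1) At a positive level, taking residuals by a prefix of a shortest string does not lower the level.
- (L2) At a level above $\kappa$, we have $\mathrm{First}(\alpha)=\mathrm{First}(\beta)$. Taking residuals by a letter of this set lowers the level by at most $\kappa$.

We show that only polynomially many finite levels occur. Define the following sets, which depend only on the family.

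- $\mathcal P_0$ consists of the non-empty languages $X_{ua}$, where $X$ is a member, $u$ is a prefix of $z(X)$ and $a\in\Sigma$.
- $\mathcal P$ consists of $1$, the members of $\mathcal P_0$, and the non-empty languages $Q_{z(P)b}$ with $P,Q\in\mathcal P_0$ and $b\in\Sigma$.
- $\mathcal R=\{P^{-1}Q:P,Q\in\mathcal P\}$.
- $\mathcal E$ consists of the elements $h^{-1}Xh'Z^{-1}$, where $h,h'\in\mathcal R$ and each of $X,Z$ is a member or $1$.

We have $|\mathcal P_0|\le n\sigma\kappa$ and $|\mathcal E|\le(n+1)^2|\mathcal P|^4$, so all four sets have polynomial size.

Let $\alpha=X_1\cdots X_r$ and $\beta=Z_1\cdots Z_s$ have finite level $\rho>2\kappa$. By (L2), $r,s\ge1$. Put $z=z(\alpha)=z(\beta)$, so that
$$z=z(X_1)\cdots z(X_r)=z(Z_1)\cdots z(Z_s).$$
Call $(i,j)$ *tied* if $\alpha^{(i)}(\beta^{(j)})^{-1}$ is congruent to an element of $\mathcal R$ modulo $U_{\rho-2\kappa}$.

*Step 1: links are tied.* Let $y$ be a prefix of $z$ and $a$ a letter with $\alpha_{ya}\ne\emptyset$. By (L1) and (L2), this is equivalent to $\beta_{ya}\ne\emptyset$. If $X_i$ and $Z_j$ read this $a$, call $(i,j)$ the *link* of $ya$. Then
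$$\alpha_{ya}=P\alpha^{(i)},\qquad\beta_{ya}=Q\beta^{(j)},\qquad P,Q\in\mathcal P_0 .$$
This pair has level at least $\rho-\kappa$, so $(i,j)$ is tied.

Every $i\in[1,r]$ occurs in a link: take $y=z(X_1\cdots X_{i-1})$ and $a\in\mathrm{First}(X_i)$. The same holds for every $j\in[1,s]$.

*Step 2: if $(i,j)$ and $(i',j')$ are links with $i<i'$ and $j'<j$, then $(i',j)$ and $(i,j')$ are tied.*

A letter after a proper prefix $y$ of $z$ is read no later than the factor that reads the next letter of $z$. A letter after a longer prefix is read no earlier than that factor. The two links therefore come from strings $ya$ and $yb$ with the same $y$. Because $i<i'$ and $j'<j$, we have
$$y=z(X_1\cdots X_i)=z(Z_1\cdots Z_{j'}),\qquad b\in\mathrm{First}(\alpha^{(i)})\cap\mathrm{Cont}(Z_{j'}).$$

Take $P,Q$ for $ya$ as in step 1, and put $w=z(P)$. The languages $P\alpha^{(i)}$ and $Q\beta^{(j)}$ have equal norms, and $\|\beta^{(j)}\|\le\|\beta^{(j')}\|=\|\alpha^{(i)}\|$. Hence $\|Q\|\ge|w|$.

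Both $y$ and $yaw$ lie in $X_1\cdots X_i$, so
$$\alpha_{yawb}=(\alpha^{(i)})_b=\alpha_{yb}=P'\alpha^{(i')}\quad\text{for some }P'\in\mathcal P_0 .$$
By (L1) and (L2), $\beta_{yawb}$ is non-empty, and its level with this language is at least $\rho-2\kappa$.

Suppose $Q_{wb}=\emptyset$. Then a prefix of $w$ lies in $Q$. Since $\|Q\|\ge|w|$, it follows that $w\in Q$, $\|Q\|=|w|$ and $b\in\mathrm{First}(\beta^{(j)})$. Thus $\|\beta^{(j)}\|=\|\beta^{(j')}\|$, so $Z_{j'+1},\dots,Z_j$ are nullable. This puts $b$ in $\mathrm{Cont}(Z_{j'})\cap\mathrm{First}(\beta^{(j')})$, contrary to validity.

Therefore $\beta_{yawb}=Q_{wb}\,\beta^{(j)}$ with $Q_{wb}\in\mathcal P$, and $(i',j)$ is tied. Exchanging $\alpha$ with $\beta$ and $a$ with $b$ shows that $(i,j')$ is tied.

*Step 3: there is a path of tied pairs.* Put $\mu(0)=0$. For $i\ge1$, let $\mu(i)$ be the largest $j$ in a link $(i_1,j)$ with $i_1\le i$.

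There are links $(i_1,\mu(i))$ and $(i,j_1)$ with $i_1\le i$ and $j_1\le\mu(i)$. So $(i,\mu(i))$ is tied, by step 1 or step 2.

If $\mu(i-1)<j<\mu(i)$, then $(i,\mu(i))$ is itself a link, and $j$ lies in a link $(i_2,j)$ with $i_2\ge i$. So $(i,j)$ is tied too.

Since $\mu(r)=s$, these pairs form a path from $(0,0)$ to $(r,s)$ in which each step raises each coordinate by at most one.

*Step 4: $\rho$ is close to a value determined by $\mathcal E$.* Let $g_t=\alpha^{(i)}(\beta^{(j)})^{-1}$ at the $t$-th pair of the path. Choose $h_t\in\mathcal R$ congruent to $g_t$ modulo $U_{\rho-2\kappa}$, with $h_t=1$ at both ends. Each step has the form $g_t=Xg_{t+1}Z^{-1}$, where each of $X,Z$ is a member or $1$. Hence
$$e_t=h_t^{-1}Xh_{t+1}Z^{-1}\in\mathcal E\cap U_{\rho-2\kappa}.$$
If every $e_t$ lay in $U_{\rho+1}$, backward induction from $(r,s)$ would give $g_t\equiv h_t$ modulo $U_{\rho+1}$ for all $t$. Then $\alpha\beta^{-1}\in U_{\rho+1}$, which is false. So some $e\in\mathcal E$ has $\rho-2\kappa\le\|e-1\|\le\rho$.

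It follows that at most $(2\kappa+1)(|\mathcal E|+1)$ finite levels occur among all pairs of valid products.

*Step 5: descent.* Start from a pair of finite level. While the level exceeds $\kappa$, take residuals by the first letter of a shortest distinguishing string. That string gets shorter, so the process reaches a level of at most $\kappa$. By (L2), each step lowers the level by at most $\kappa$. The initial level is therefore at most $\kappa$ times the number of finite levels. We may take
$$\omega=\kappa(2\kappa+1)(|\mathcal E|+1),$$
with $|\mathcal E|$ replaced by its polynomial bound. □

### A.4 Correctness of Grammar Recovery

In this section (Q1)–(Q3) are answered correctly. Two properties of inner strings are immediate from the definition.

- (I1) If $\pi\succeq\pi'$, then every $\pi$-inner string is $\pi'$-inner.
- (I2) $x_1x_2$ is $\pi$-inner for $K$ exactly when $x_1$ is $\pi$-inner for $K$ and $x_2$ is $\pi$-inner for $K_{x_1}$.

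**Lemma 7:** Let $q$ be a node with $L_q=KM$ and $L_{q^-}=K'M$, both products deterministic. Then $d_q\ge\|M\|$, and $K_x\ne\emptyset$ for every string $x$ that is $\pi_q$-inner for $L_q$. Moreover, the *relative cut* $(d_q-\|M\|,C_q)$ and the language $Y_q$ depend only on $K$, $K'$ and $T$.

*Proof:* Put $C_0=\mathrm{Cont}(K)\cup\mathrm{Cont}(K')$ and $\pi_0=(\|M\|,C_0)$. The set $C_0$ is disjoint from $\mathrm{First}(M)$. By induction on length, the $\pi_0$-inner strings for $L_q$ are exactly the strings $x$ with $K_x\ne\emptyset$. For these, $L_{qx}=K_xM$.

Let $\pi=(\|M\|+e,C)\succeq\pi_0$. By (I1), $Y(L_q,\pi)=Y(K,(e,C))$. We check that the admissibility of $\pi$ does not depend on $M$.

The inequality in (A1) reads $e\le\min(\|K\|,\|K'\|)$. The string $u$ in the definition of $\mathrm{ret}$ is the prefix of $z(K')$ of length $\|K'\|-e$. If $e>0$, the first letter of $s$ is determined by $K'$. If $e=0$, then $s=z(M)$, which cannot begin with a letter of $C\subseteq C_0$.

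Now let $x\in T\cap Y(L_q,\pi)$ and $b\in\Sigma$. If $e=0$ and $b\notin C_0$, then $b\notin C$ and both sides of (A3) equal $M_b$. In every other case $L_{qxb}=K_{xb}M$ and $L_{q^-ub}=K'_{ub}M$. Since $M$ can be cancelled, (A2) reads $\|K_{xb}\|\ge e$ and (A3) reads $K_{xb}=K'_{ub}$.

These computations also show that $\pi_0$ is admissible. Hence $\pi_q\succeq\pi_0$, and all the assertions follow. □

Let $\Gamma$ consist of $L$ and the non-empty languages $A_a$, where $A$ is a nonterminal and $a$ a letter. Each has norm at most $\theta$.

Consider a node $p=p^-a$. Write $L_{p^-}$ as a valid product $\alpha=X_1\cdots X_r$ in which $X_i$ reads $a$. Lemma 7 applies with $K=(X_i)_a\in\Gamma$, $K'=X_1\cdots X_i$ and $M=\alpha^{(i)}$. It shows that $y_p$ is a prefix of $z(K)$. It also shows that every child $q=pyb$ satisfies
$$L_q=K_{yb}M,\qquad L_{q^-}=K_yM,$$
with both products deterministic. The same holds for the root, with $K=L$ and $M=\{\lambda\}$.

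We say that a node $q$ has *type* $(K,y,b)$ if $K\in\Gamma$, $y$ is a prefix of $z(K)$, and these two deterministic factorizations hold for some $M$. This notion does not involve $T$. There are at most
$$N=(n\sigma+1)(\theta+1)\sigma$$
types. By Lemma 7, a type and the set $T$ determine the relative cut, the language $Y_q$ and the signature. Step 1 of Algorithm 2 therefore lists at most $N$ nodes, each of length at most $N(\theta+1)$.

**Lemma 8:** Suppose step 4 of Algorithm 2 is reached. Let $V[p,y,D]$ be the set of strings of $Y(L_{py},\pi_p)$ that do not begin with a letter of $D$.

1. If $T$ contains all substrings of $x$, then $[p,y,D]$ generates $x$ exactly when $x\in V[p,y,D]$.
2. Every nonterminal of $H$ generates a string of length at most $\theta$.
3. $H$ is LL(1).

*Proof:* Step 3 has been passed, so $\pi_q\succeq\pi_p$ for every child $q$ of a listed $p$. In particular, the string $y'$ in each production is a prefix of $y_p$.

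(1) We use induction on $|x|$. For $x=\lambda$, both conditions say $y=y_p$. Let $x=bx'$. If $b\in D$, or if $pyb$ is not a child of $p$, both conditions fail. Otherwise put $q=pyb$. By (I2), $x\in V[p,y,D]$ exactly when $x'\in Y(L_q,\pi_p)$.

Call $x'=x_1x_2$ a *split* if $x_1\in Y_q$ and $x_2$ does not begin with a letter of $C_q$. In a split, $x_1$ is $\pi_p$-inner by (I1). The languages $L_{qx_1}$ and $L_{py'}$ both have norm $d_q$. Since $x_1\in T$, (A3) shows that they have the same residual by the first letter of $x_2$, if there is one. So, for every split,
$$x'\in Y(L_q,\pi_p)\iff x_2\in V[p,y',C_q].$$

Next, if $x'\in Y(L_q,\pi_p)$, then $x'$ has a split. Let $x_1$ be its longest $\pi_q$-inner prefix.

- If $x_1=x'$, then $d_q\le\|L_{qx'}\|=d_p\le d_q$, so $x_1\in Y_q$.
- Otherwise let $c$ be the next letter. A letter lowers the norm by at most one, and $x_1c$ is not $\pi_q$-inner, so $\|L_{qx_1}\|=d_q$. If $c$ were in $C_q$, then (A2) would make $x_1c$ inner. Hence $c\notin C_q$.

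Thus $x\in V[p,y,D]$ exactly when $x'=x_1x_2$ with $x_1\in Y_q$ and $x_2\in V[p,y',C_q]$. On $T$, the language $Y_q$ agrees with $Y_{\bar q}=V[\bar q,\lambda,\emptyset]$. The induction hypothesis now gives (1).

(2) For a reachable $[p,y,D]$, write $y_p=yx$. Then $x\in Y(L_{py},\pi_p)$. Either $D=\emptyset$, or $D=C_q$ and $py=\mathrm{ret}(q,d_q)$ for some child $q$. In the second case, (A1) shows that $x$ does not begin with a letter of $D$. Step 2 has put all substrings of $x$ in $T$, so (1) applies.

(3) The non-null productions of a nonterminal begin with distinct letters. The nullable nonterminals are those of the form $[p,y_p,D]$, and their first letters lie in $C_p$. It suffices to show that $\mathrm{Follow}([p,y,D])$ is disjoint from $C_p$ for every nonterminal.

We argue by induction on derivations. The last symbol of a production has the same $p$ as its left side and inherits its followers. The middle symbol $[\bar q,\lambda,\emptyset]$ can be followed by the first letters of $[p,y',C_q]$, which avoid $C_q=C_{\bar q}$. If $y'=y_p$, it also inherits the followers of the left side, which avoid $C_p$. In that case $d_q=d_p$, so $C_q\subseteq C_p$. □

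**Lemma 9:** Algorithm 2 returns an LL(1) grammar for $L$. Its running time, and the number and size of its questions, are bounded by explicit polynomials in $m$.

*Proof:* A spine is a prefix of $z(K)$ for some $K\in\Gamma$, so step 2 restarts the algorithm at most $N$ times.

Suppose step 3 applies to $q=pyb$. Then $p$ is not the root, because $(0,\Sigma)$ is the least cut. Also $\pi_p$ is not admissible at $q$.

We have $d_p\le\min(\|L_q\|,\|L_{py}\|)$ and $\mathrm{ret}(q,d_p)=py_p$. Since $y_p\in T\cap Y_p$, condition (A2) at $p$ shows that $z(L_{py_p})$ does not begin with a letter of $C_p$. So $\pi_p$ satisfies (A1) at $q$. It must therefore violate (A2) or (A3) there, for some $x\in T\cap Y(L_q,\pi_p)$ and some letter $c$. In particular, step 3 can be carried out.

By (I2), $ybx\in Y_p$. Suppose $\pi_p$ remained admissible at $p$ after $ybx$ is added. For $c\in C_p$ we would have $\|L_{qxc}\|\ge d_p$. For $c\notin C_p$ we would have
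$$L_{qxc}=L_{\mathrm{ret}(p,d_p)c}=L_{py_pc}.$$
Either conclusion contradicts the violation. So step 3 strictly lowers the relative cut of a type.

Suppose step 5 adds the substrings of a disagreement $x$. Assume that no relative cut changes and that the partition of types by signature is unchanged. The next round then makes the same list, passes steps 2 and 3, and builds the same $H$. But $V[\lambda,\lambda,\emptyset]=L$, so by Lemma 8 this grammar is correct on $x$, a contradiction.

The relative cut of a type has first component at most $\theta$ and never rises. So it falls at most $(\theta+1)(\sigma+1)$ times. While all relative cuts stay fixed, the languages $Y_q$ of the types stay fixed. The partition by signature can then only be refined, at most $N$ times. The number of rounds is therefore $O(N^2\theta\sigma)$.

Each $H$ has $O(N\theta\sigma)$ nonterminals. By Lemma 8 and (P1), those that generate a non-null string form a $2\theta$-family. Apply Lemma 6 to its union with the family of $G$. It shows that the least disagreement has polynomial length. Step 3 raises the maximum length in $T$ by at most $\theta+1$ per round. Hence $T$ and all the questions have polynomial size. □

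### A.5 Correctness of the Complete Learner

*Proof of Theorem 1:* Let $S^+$ be structurally complete, and consider the run of Algorithm 2 with correct answers. By Lemma 9, the strings in its questions have length at most an explicit polynomial $k(m)$.

A non-empty $L_p$ with $|p|\le k$ is a valid product of norm at most $\theta(k+1)$. Let $\omega^*$ be the bound of Lemma 6 for the union family in the proof of Lemma 9, and set
$$\ell=k+\theta(k+1)+\omega^* .$$
This is a polynomial in $m$ that the learner can compute in advance.

By Lemma 6, each question (Q1)–(Q3) is settled by a bounded search that inspects $L$ only on strings of length at most $\ell$. By Lemma 5, $\hat L$ may replace $L$ in these searches, and Lemma 4 carries them out.

The error-free run of both phases calls Lemma 4 polynomially often. Divide $\delta$ among these calls. With probability at least $1-\delta$, the actual run coincides with the error-free run. A clock enforces the time bound in the remaining cases.

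Algorithm 2 refers only to $L$ and to the ordered set of letters occurring in $L$. Its output $H_L$ is therefore independent of $G$ and $S^+$. This proves part 1.

Part 2 follows from section 3, because $\sum_{t\ge1}\delta/(t(t+1))=\delta$. The error-free form of Lemma 4 gives the deterministic version, with the clock counting each call as one step. □

### A.6 The Restriction to LL(1) Grammars

**Claim 10:** For each $k\ge4$ there are $3^k-27$ unambiguous regular grammars over three letters, each of size $O(k)$, that have a common structurally complete sample of size $27(k+1)$. A learner that identifies each of their languages from this sample with probability at least $1/2$ needs at least $(3^k-27)/2-1$ membership queries in the worst case.

*Proof:* Let $\Sigma=\{-1,0,1\}$, with arithmetic modulo 3. Let $S^+$ be the 27 strings of length $k$ with period 3. For each $w\in\Sigma^k\setminus S^+$ we build an automaton for $\Sigma^k\setminus\{w\}$.

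The four rectangles
$$\{0,1\}\times\{1\},\qquad\{1\}\times\{0,-1\},\qquad\{0,-1\}\times\{-1\},\qquad\{-1\}\times\{0,1\}$$
partition $\Sigma^2\setminus\{(0,0)\}$. Each has a non-zero row (first coordinate) and a non-zero column (second coordinate).

The states are the pairs $(i,R)$, where $0\le i\le k$ and $R$ is a rectangle. The state $(0,R)$ is initial if $0$ is a row of $R$. The state $(k,R)$ is accepting if $0$ is a column of $R$. A letter $c$ at position $i$ has *difference* $e=c-w_i$. It leads from $(i-1,R)$ to $(i,R')$ in two cases:

- $e=0$ and $R'=R$;
- $e\ne0$, and $e$ is a column of $R$ and a row of $R'$.

Delete the useless states. Let $G_w$ be the corresponding regular grammar, with one start symbol that takes over the productions of the initial states.

At any point of an accepting run, the rectangle must contain $(l,r)$. Here $l$ is the last non-zero difference before that point and $r$ is the first one after it, each taken as $0$ if there is none. Conversely, choosing these rectangles gives an accepting run. So $w$ has no accepting run, and every other string of length $k$ has exactly one.

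Consider a transition from $(i-1,R)$ to $(i,R')$ with difference $e$. Let $l$ be a non-zero row of $R$, or $0$ if $i=1$. Let $r$ be a non-zero column of $R'$, or $0$ if $i=k$. Some string of period 3 has differences $l,e,r$ at those of the positions $i-1,i,i+1$ that exist. Its run uses the transition. Hence $S^+$ is structurally complete for every $G_w$.

Until the learner asks about $w$ itself, the answers it receives do not depend on $w$. With its random choices fixed, a learner that asks at most $Q$ queries is therefore correct for at most $Q+1$ values of $w$. Averaging over the random choices gives $Q+1\ge(3^k-27)/2$. □
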